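# THE RANGE OF THE HOTTA–YOSHISE SMOOTHING MAP AND NON-INTERIOR POINT ALGORITHMS FOR $P_0\cap Q_0$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The global convergence of the noninterior point algorithms of Hotta and Yoshise and of Qi and Sun rests on a properness assumption on a smoothing map $F$. We ask what the range of $F$ is, and whether this assumption is needed. Call $f$ a $Q_0$-function if every strictly feasible translate of its complementarity problem is solvable. We prove that a continuous $P_0$-function is a $Q_0$-function if and only if $F$ is proper over an explicit set defined by inequalities, and that this set then describes the range of $F$. For concave $f$, and in particular for affine $f$, the map $F$ with positive smoothing parameters is a homeomorphism onto a convex set if and only if $f$ is both $P_0$ and $Q_0$. It follows that the unchanged Qi–Sun algorithm converges globally on every strictly feasible problem with a continuously differentiable $P_0\cap Q_0$ function. This holds for an explicit family of starting points, and for all admissible ones if $f$ is concave. For linear problems feasibility suffices. With the original Hotta–Yoshise parametrization, a $P_0$-matrix guarantees convergence on all strictly feasible problems, from all admissible starting points, exactly when it belongs to Eaves' class $L$. This is a strictly smaller class.

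## 1. INTRODUCTION

Let $f:\Re^n\to\Re^n$ be continuous. The nonlinear complementarity problem (NCP) asks for a pair $(x,y)$ such that

$$y=f(x),\quad x\ge 0,\quad y\ge 0,\quad x^Ty=0. \tag{1}$$

For $f(x)=Mx+q$ it is the linear complementarity problem (LCP). Modifying a construction of Hotta and Yoshise [11], Qi and Sun [15] approach (1) through the map

$$F(u,x,y):=\big(u,\ \Phi(u,x,y),\ y-f(x)\big),\qquad (u,x,y)\in\Re^n_+\times\Re^{2n}. \tag{2}$$

Here $\Phi_i(u,x,y)=\phi(u_i,x_i,y_i)$, and $\phi$ is the Chen–Harker–Kanzow–Smale function

$$\phi(\mu,a,b)=a+b-\sqrt{(a-b)^2+4\mu^2}. \tag{3}$$

We write $N=\{1,\dots,n\}$, $e=(1,\dots,1)^T$ and $Z=\Re^n_{++}\times\Re^{2n}$. Norms are Euclidean. Inequalities, minima and concavity are understood componentwise.

**Lemma 1.** *Let $\mu\ge0$.*

(i) *$\phi(\mu,a,b)=c$ if and only if $a,b\ge c/2$ and $(a-c/2)(b-c/2)=\mu^2$. Also, $\phi(\mu,a,b)>c$ if and only if $a,b>c/2$ and $(a-c/2)(b-c/2)>\mu^2$.*

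(ii) *$\phi$ is jointly concave, nonincreasing in $\mu$, and nondecreasing in $a$ and in $b$. For $\mu>0$ it is strictly increasing in $a$ and in $b$.*

(iii) *$2\min\{a,b\}-2\mu\le\phi(\mu,a,b)\le2\min\{a,b\}$.*

(iv) *$\phi(\mu,a',b')\ge\phi(\mu,a,b)+2\min\{a'-a,b'-b\}$.*

*Proof.* The number $\phi/2$ is the smaller eigenvalue of $\begin{pmatrix}a&\mu\\ \mu&b\end{pmatrix}$, which gives (i). The smaller eigenvalue is concave, superadditive, and at most each diagonal entry. This gives concavity, (iii) and (iv). The remaining claims follow from (3), since the partial derivatives in $a$ and $b$ are positive when $\mu>0$. □

For $a,b\in\Re^n$, the *translate* NCP$(a,b)$ is the equation $\min\{x-a,f(x)-b\}=0$. It is *feasible* if $x\ge a$ and $f(x)\ge b$ for some $x$, and *strictly feasible* if these inequalities can be made strict. We always associate $(v,r)\in\Re^{2n}$ with

$$a=v/2,\qquad b=v/2-r. \tag{4}$$

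By Lemma 1, $F(u,x,y)=(u,v,r)$ means that $y=f(x)+r$ and

$$x\ge a,\quad f(x)\ge b,\quad (x_i-a_i)(f_i(x)-b_i)=u_i^2,\quad i\in N. \tag{5}$$

We shall compare (5) with the system of inequalities

$$x> a,\quad f(x)> b,\quad (x_i-a_i)(f_i(x)-b_i)>u_i^2,\quad i\in N. \tag{6}$$

Define

$$\begin{aligned}\mathcal R&:=F(Z),\qquad \mathcal V:=\{(v,r):\text{NCP}(a,b)\text{ is strictly feasible}\},\\ \mathcal W&:=\{(u,v,r)\in\Re^n_+\times\Re^{2n}:\text{(6) has a solution}\},\qquad \mathcal W_+:=\mathcal W\cap Z.\end{aligned}$$

The convergence theorems of [11, 15] assume that $f$ is a $P_0$-function, that (1) is strictly feasible, and that $F$ is proper over $\Re^n_+\times\mathcal V$. A properness condition of this kind goes back to Kojima, Megiddo and Noma [12]. It is satisfied by monotone functions, but it already fails for $f(x)=(1-x_2,1)$. In this paper we replace it by a condition that no algorithm could dispense with: the strictly feasible translates should have solutions. Functions with this property will be called *$Q_0$-functions*.

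Our main result, Theorem 1, says that for continuous $P_0$-functions the $Q_0$ property is equivalent to properness of $F$ over $\mathcal W$, and also to the identity $\mathcal R=\mathcal W_+$. Thus solvability alone implies compactness. If $f$ is moreover concave, then $\mathcal W$ is convex. This depends on the fact that (3) contains $\mu^2$ where [11] has $\mu$. Qi and Sun made that change to obtain a rate of convergence, and observed that global convergence is preserved [15, Remark 1]. We show that the change in fact enlarges the class of problems on which the algorithm converges.

The closest earlier results are those of Aganagić and Cottle on matrices. They proved that if an LCP with a $P_0$-matrix is solvable for every $q$, then its solution sets are bounded [2], and they characterized the matrix class $P_0\cap Q_0$ [3]. Theorem 1 may be regarded as a nonlinear counterpart, although the literal nonlinear version of the first result is false (Example 1). Theorem 2 is a smoothed counterpart of Eaves' theorem that $M\in Q_0$ exactly when the set of solvable $q$ is convex [7].

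For nonlinear problems, strict feasibility is known to imply a nonempty bounded solution set for monotone and $P_*$-functions [18]. The consequences of such boundedness for $P_0$-functions are studied in [8, 9]. Existence results for systems like (5) are given in [5, 10, 12, 13, 14] under monotonicity, sufficiency or boundedness hypotheses. We know of no earlier necessary and sufficient condition for general $P_0$-functions. Regularization methods [9, 16] apply whenever a $P_0$ problem has a nonempty bounded solution set. They therefore also cover some problems outside the class considered here, and Theorem 1 supplies their hypothesis for the strictly feasible problems inside it. The algorithm studied below uses no regularization.

Section 2 contains the definitions and the algorithm. The range of $F$ is determined in Section 3, and global convergence is proved in Section 4. Section 5 treats the original parametrization.

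## 2. $Q_0$-FUNCTIONS AND THE QI–SUN ALGORITHM

Recall that $f$ is a *$P_0$-function* if for all $x\ne x'$ there is an index $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(f_i(x)-f_i(x'))\ge0$. An affine map has this property exactly when its matrix is a $P_0$-matrix [6]. The following is Assumption 2(iii) of [15].

**Assumption 1.** *$F^{-1}(D)$ is bounded for every compact set $D\subset\Re^n_+\times\mathcal V$.*

**Definition 1.** The map $f$ is a *$Q_0$-function* if NCP$(a,b)$ has a solution whenever it is strictly feasible.

The translates of an LCP are the LCPs with the same matrix. The set of $q$ for which the LCP is solvable is a finite union of polyhedral cones, hence closed, and every feasible $q$ is a limit of strictly feasible ones. So $Mx+q$ is a $Q_0$-function exactly when $M$ is a $Q_0$-matrix, that is, when feasibility implies solvability. Further examples are the continuous monotone and $P_*$-functions [18], and all continuous $Z$-functions [17].

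Put $\Theta(u,x,r):=\Phi(u,x,f(x)+r)$. Then (5) reads $\Theta(u,x,r)=v$, and (6) reads $\Theta(u,x,r)>v$. If $F(u,x,y)=(u,v,r)$, then Lemma 1(iv) gives

$$2\min\{x-p,\ f(x)-f(p)\}\le v-\Theta(u,p,r)\qquad\text{for all }p\in\Re^n. \tag{7}$$

**Lemma 2.** (i) *The set $\mathcal W$ is open relative to $\Re^n_+\times\Re^{2n}$. If $(u,v,r)\in\mathcal W$, $0\le u'\le u$, $v'\le v$ and $r'\ge r$, then $(u',v',r')\in\mathcal W$. If $f$ is concave, then $\Theta$ is concave and $\mathcal W$ is convex.*

(ii) *$F$ is one-to-one on $Z$ if and only if $f$ is a $P_0$-function. In that case $\mathcal R$ is open, $F:Z\to\mathcal R$ is a homeomorphism, and $\mathcal R\subset\mathcal W_+$.*

*Proof.* Part (i) follows from continuity and Lemma 1(ii).

Let $f$ be a $P_0$-function, $u>0$ and $x\ne x'$. After exchanging $x$ and $x'$ if necessary, some index has $x_i>x_i'$ and $f_i(x)\ge f_i(x')$. Then $\Theta_i(u,x,r)>\Theta_i(u,x',r)$, so $F$ is one-to-one on $Z$. By invariance of domain, $F$ is a homeomorphism of $Z$ onto an open set. If $(u,v,r)\in\mathcal R$, then $(u,v+\sigma e,r)\in\mathcal R$ for small $\sigma>0$, and hence $(u,v,r)\in\mathcal W_+$.

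Now suppose that $f$ is not a $P_0$-function. There are $x\ne x'$ such that $(x_i-x_i')(f_i(x)-f_i(x'))<0$ whenever $x_i\ne x_i'$. Choose such a pair differing in as many coordinates as possible. If $x_j=x_j'$, then $f_j(x)=f_j(x')$, since otherwise a small change of $x_j$ would give a pair differing in more coordinates. For these $j$ let $a_j=x_j-1$, $b_j=f_j(x)-1$ and $u_j=1$. For the other indices let $d_i=|x_i-x_i'|$, $d_i'=|f_i(x)-f_i(x')|$ and

$$a_i=\min\{x_i,x_i'\}-d_i,\qquad b_i=\min\{f_i(x),f_i(x')\}-d_i',\qquad u_i^2=2d_id_i'.$$

Both $x$ and $x'$ solve (5), so $F$ is not one-to-one on $Z$. □

A *point at infinity* of $f$ is a limit $(\xi,\eta)\in(-\infty,+\infty]^{2n}$ of a sequence $(x^k,f(x^k))$ such that $\xi_i=+\infty$ for some $i$. The next lemma uses a standard device for $P_0$-functions; compare [9].

**Lemma 3.** *Let $(\xi,\eta)$ be a point at infinity of a $P_0$-function $f$. There is no $s\in\Re^n$ such that every $i\in N$ satisfies one of the conditions*

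$$s_i=\xi_i;\qquad s_i<\xi_i\ \text{ and }\ f_i(s)>\eta_i;\qquad s_i>\xi_i\ \text{ and }\ f_i(s)<\eta_i. \tag{8}$$

*Proof.* Suppose that $s$ exists, and let $E=\{i:s_i=\xi_i\}$. Then $E\ne N$. Define $s^k_i=x^k_i$ for $i\in E$, and $s^k_i=s_i$ otherwise. Then $s^k\to s$ and $f(s^k)\to f(s)$. For large $k$, the points $x^k$ and $s^k$ agree on $E$, and $(x^k_i-s^k_i)(f_i(x^k)-f_i(s^k))<0$ for all $i\notin E$. This contradicts the $P_0$ property. □

We now recall the algorithm of [15], for which $f$ must be continuously differentiable. A starting point $\bar z\in Z$ is *admissible* if $\bar w=(\bar u,\bar v,\bar r):=F(\bar z)$ has $\bar v<0$ and $\bar r>0$. Fix $\tau$ with $0<\tau<\min_j|\bar w_j|$, and set

$$\ell(w):=\frac{\bar w^Tw}{\|\bar w\|^2},\qquad C:=\{w:\|w-\ell(w)\bar w\|\le\tau\ell(w)\},\qquad \Omega:=\{w\in C:\ell(w)\le1\}.$$

The set $C$ is a convex cone with $\bar w$ in its interior. Every $w\in\Omega$ satisfies

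$$|w_j-\ell(w)\bar w_j|\le\tau\ell(w),\qquad j=1,\dots,3n. \tag{9}$$

In particular, $\Omega$ is a compact subset of $\Re^n_+\times\Re^n_-\times\Re^n_+$, and $u>0$ at each of its nonzero points.

**Algorithm 1.** *Step* 0. Fix $\delta,\gamma\in(0,1)$ and $t\in[0,1)$. Put $z^1=\bar z$ and $k=1$.

*Step* 1. With $\psi_k=\ell(F(z^k))$ and $\beta_k=\min\{\gamma,\psi_k^t\}$, solve

$$F'(z^k)\Delta z^k=-F(z^k)+\beta_k\psi_k\bar w. \tag{10}$$

*Step* 2. Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which

$$F(z^k+\alpha\Delta z^k)\in\Omega,\qquad \ell(F(z^k+\alpha\Delta z^k))\le[1-\alpha(1-\beta_k)/2]\psi_k. \tag{11}$$

*Step* 3. Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and return to Step 1.

We write $z^k=(u^k,x^k,y^k)$ and $F(z^k)=(u^k,v^k,r^k)$. The first block of (10) gives

$$u^{k+1}=(1-\alpha_k)u^k+\alpha_k\beta_k\psi_k\bar u>0, \tag{12}$$

so the sequence is infinite and stays in $Z$.

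The map used in [11] is

$$\hat F(u,x,y):=\big(u,\ \Phi(\sqrt u,x,y),\ y-f(x)\big).$$

Up to a detail of the line search [15, Remark 1], the Hotta–Yoshise algorithm is Algorithm 1 with $t=0$ and with $\hat F$ in place of $F$. The following proposition is contained in the arguments of [11, 15]. We include a proof to show that it needs no properness.

**Proposition 1.** *Let $f$ be a continuously differentiable $P_0$-function. Then Algorithm 1 is well defined, for $F$ and for $\hat F$. If $\{z^k\}$ is bounded, then $\psi_k\to0$, $u^k\to0$, and every accumulation point of $\{(x^k,y^k)\}$ solves (1).*

*Proof.* The Jacobian of $F$ is continuous and nonsingular on $Z$ [15, Lemma 6]. The same is true of $\hat F$, which differs from $F$ by the substitution $u\mapsto\sqrt u$ in the domain and the range. The following argument applies to both maps.

Let $Z_0\subset Z$ be compact, with $F(Z_0)\subset\Omega$. On $Z_0$ the quantities $\psi$ and $\beta$ of Step 1 are bounded away from zero, and $\Delta z$ is bounded. Hence, uniformly on $Z_0$,

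$$F(z+\alpha\Delta z)=(1-\alpha)F(z)+\alpha\,[\beta\psi\bar w+o(1)]\qquad(\alpha\downarrow0).$$

Since $\bar w\in\operatorname{int}C$ and $\beta\le\gamma<1$, both tests in (11) hold on $Z_0$ for all $\alpha$ up to some $\alpha_*\in(0,1]$. Taking for $Z_0$ a single iterate shows that Step 2 is well defined.

Suppose that $\{z^k\}$ is bounded and $\inf\psi_k>0$. By (9), its closure can serve as $Z_0$. Then $\psi_{k+1}\le[1-\delta\alpha_*(1-\gamma)/2]\psi_k$ for all $k$, a contradiction. So $\psi_k\to0$, and (9) gives $F(z^k)\to0$. The remaining claims follow by continuity. □

## 3. THE RANGE OF THE SMOOTHING MAP

In this section $f$ need only be continuous.

**Theorem 1.** *For a continuous $P_0$-function $f$ the following are equivalent.*

(a) *$f$ is a $Q_0$-function.*

(b) *For all $p^0\in\Re^n$ and $0<\varepsilon\le K$, the set*

$$\{x:\ -Ke\le\min\{x-p^0,\ f(x)-f(p^0)\}\le-\varepsilon e\} \tag{13}$$

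*is bounded.*

(c) *$F^{-1}(D)$ is bounded for every compact set $D\subset\mathcal W$.*

(d) *$\mathcal R=\mathcal W_+$.*

*If they hold, then $F^{-1}(w)$ is nonempty and compact for every $w\in\mathcal W$. In particular, every strictly feasible translate has a nonempty compact solution set.*

*Proof.* (a) ⇒ (b). Suppose that the set (13) is unbounded. Both $x$ and $f(x)$ are bounded below on it, so a sequence in it produces a point at infinity $(\xi,\eta)$. Call $p\in\Re^n$ *dominating* if

$$p_i>\xi_i\quad\text{or}\quad f_i(p)>\eta_i\qquad\text{for each }i\in N.$$

The point $p^0$ is dominating. Among all dominating points, choose one, $p$, for which $J:=\{i:p_i>\xi_i\}$ has the most elements. Let $I=N\setminus J$. Then $\xi_i$ is finite for $i\in J$, and $\eta_i<f_i(p)$ for $i\in I$. We can therefore choose $a,b\in\Re^n$ with

$$\begin{aligned}a_i&=\xi_i,& b_i&<\min\{\eta_i,f_i(p)\},& i&\in J,\\ a_i&<p_i,& \eta_i&<b_i<f_i(p),& i&\in I.\end{aligned}$$

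The point $p$ is strictly feasible for NCP$(a,b)$. By (a), this translate has a solution $s$.

For small $\sigma>0$ we have $s_i+\sigma>\xi_i$ for $i\in J$. By continuity we also have $f_i(s+\sigma e)>\eta_i$ for $i\in I$. Hence $s+\sigma e$ is dominating, and the maximality of $J$ forces $s_i+\sigma\le\xi_i$ for $i\in I$. Thus

$$s_i<\xi_i\quad\text{and}\quad f_i(s)>\eta_i,\qquad i\in I.$$

For $i\in J$, complementarity gives either $s_i=\xi_i$, or $s_i>\xi_i$ and $f_i(s)=b_i<\eta_i$. So $s$ satisfies (8), contrary to Lemma 3.

(b) ⇒ (c). It suffices to show that if $F(u^k,x^k,y^k)=(u^k,v^k,r^k)$ converges to a point $(u,v,r)\in\mathcal W$, then $\{x^k\}$ is bounded. Choose $p^0$ with $\Theta(u,p^0,r)>v$. For some $\varepsilon>0$ and all large $k$,

$$\Theta(u^k,p^0,r^k)\ge v^k+2\varepsilon e.$$

By (7), $x^k$ satisfies the upper inequality in (13). By (5), it satisfies the lower one for a suitable $K$. Hence $\{x^k\}$ is bounded.

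(c) ⇒ (d). By Lemma 2, $\mathcal R\subset\mathcal W_+$. Let $w=(u,v,r)\in\mathcal W_+$, and choose $p$ with $\Theta(u,p,r)>v$. The point $w'=(u,\Theta(u,p,r),r)$ belongs to $\mathcal R$. By Lemma 2(i), the segment from $w'$ to $w$ lies in $\mathcal W_+$. Its intersection with $\mathcal R$ is nonempty and relatively open, and is closed by (c). So $w\in\mathcal R$.

(d) ⇒ (a). Let $p$ be strictly feasible for NCP$(a,b)$. For small $\sigma>0$, the point $p$ solves (6) with $u=\sigma e$. By (d), the corresponding system (5) has a solution $x^\sigma$. Along some sequence $\sigma\downarrow0$, the pair $(x^\sigma,f(x^\sigma))$ tends to a limit $(\xi,\eta)\in(-\infty,+\infty]^{2n}$, and

$$\min\{\xi-a,\ \eta-b\}=0.$$

If $\xi$ is finite, it solves NCP$(a,b)$.

Suppose instead that $(\xi,\eta)$ is a point at infinity. For $\sigma>0$ define $u'>0$, $a'$ and $b'$ as follows. If $\xi_i$ and $\eta_i$ are both finite, let

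$$a_i'=a_i-\sigma,\qquad b_i'=b_i-\sigma,\qquad (u_i')^2=(\xi_i-a_i')(\eta_i-b_i').$$

Otherwise let $a_i'=a_i$, $b_i'=b_i$ and $u_i'=\sigma$. As $\sigma\downarrow0$ we have $(u',a',b')\to(0,a,b)$. So for small $\sigma$ the point $p$ solves (6) with these data, and (d) provides a solution $s$ of (5) with the same data.

If $\xi_i=+\infty$, then $s_i<\xi_i$ and $f_i(s)>b_i=\eta_i$. If $\eta_i=+\infty$, then $s_i>a_i=\xi_i$ and $f_i(s)<\eta_i$. In the remaining case, $(s_i,f_i(s))$ and $(\xi_i,\eta_i)$ lie on the same strictly decreasing branch of a hyperbola. Thus (8) holds for every $i$, contrary to Lemma 3.

Finally, let $w=(u,v,r)\in\mathcal W$. For small $\sigma>0$, the point $(u+\sigma e,v,r)$ lies in $\mathcal W_+=\mathcal R$. By (c), its preimage stays bounded as $\sigma\downarrow0$. Hence $F^{-1}(w)$ is nonempty, and it is compact by (c). □

Theorem 1 identifies what Assumption 1 demands beyond solvability.

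**Corollary 1.** *A continuous $P_0$-function satisfies Assumption 1 if and only if it is a $Q_0$-function and $\mathcal W=\Re^n_+\times\mathcal V$.*

*Proof.* Sufficiency is Theorem 1(c). Conversely, $\mathcal W\subset\Re^n_+\times\mathcal V$, so Assumption 1 implies (c), and hence (a). Fix $(v,r)\in\mathcal V$. The set of $u>0$ with $(u,v,r)\in\mathcal R$ is nonempty and open. By Assumption 1 it is closed in $\Re^n_{++}$, so it equals $\Re^n_{++}$. Now apply Lemma 2. □

**Theorem 2.** *Let $f$ be continuous. If $F$ maps $Z$ one-to-one onto a convex set, then $f$ is a $P_0$-function and a $Q_0$-function. If $f$ is concave, the converse holds. In particular, for $f(x)=Mx+q$, the map $F$ is a homeomorphism of $Z$ onto a convex set if and only if $M\in P_0\cap Q_0$.*

*Proof.* The converse follows from Lemma 2 and Theorem 1(d). For the direct statement, Lemma 2 shows that $f$ is a $P_0$-function and that $\mathcal R$ is open. We prove that $\mathcal R=\mathcal W_+$.

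Let $w=F(u,x,y)\in\mathcal R$ and $d\in\Re^n_+$. Put $w^\lambda=F(u,x,y+\lambda d)\in\mathcal R$. By Lemma 1(iii), $\Phi(u,x,y+\lambda d)$ stays bounded as $\lambda\to\infty$, so $w^\lambda/\lambda\to(0,0,d)$. For $\lambda>1$ define $\tilde w^\lambda$ by

$$w+(0,0,d)=(1-1/\lambda)\tilde w^\lambda+w^\lambda/\lambda.$$

Then $\tilde w^\lambda\to w$, so $\tilde w^\lambda\in\mathcal R$ for large $\lambda$. By convexity, $w+(0,0,d)\in\mathcal R$.

Now let $(u,v,r)\in\mathcal W_+$, with $\Theta(u,p,r)>v$. The component $\Theta_i(u,p,r)$ depends on $r$ only through $r_i$, and it tends to $-\infty$ as $r_i\to-\infty$. So $\Theta(u,p,r')=v$ for some $r'\le r$. Then $(u,v,r')\in\mathcal R$, and the preceding paragraph gives $(u,v,r)\in\mathcal R$. Theorem 1 completes the proof. □

For matrices, condition (b) becomes a one-sided error bound.

**Corollary 2.** *A $P_0$-matrix $M$ is a $Q_0$-matrix if and only if there is a constant $\kappa$ such that*

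$$\|s\|\le\kappa\,\|\min\{s,Ms\}\|\qquad\text{whenever }\min\{s,Ms\}<0. \tag{14}$$

*Proof.* Clearly (14) implies (b) for $f(x)=Mx$. Suppose that (14) fails for every $\kappa$. Then there are unit vectors $s^k$ with $\min\{s^k,Ms^k\}<0$ and $\min\{s^k,Ms^k\}\to0$. Passing to a subsequence, we may assume that $s^k\to s$, and that for a fixed set $I$ we have $(Ms^k)_I<0$ and $s^k_{N\setminus I}<0$. Then

$$s\ge0,\qquad Ms\ge0,\qquad (Ms)_I=0,\qquad s_{N\setminus I}=0.$$

On the ray $x=s^1+\lambda s$, $\lambda\ge0$, we have $\min\{x,Mx\}\ge\min\{s^1,Ms^1\}$. The negative entries $(Mx)_I$ and $x_{N\setminus I}$ are constant on this ray. So the ray lies in a set of the form (13) with $p^0=0$, and (b) fails. □

**Example 1.** The translation of $x$ in Definition 1 cannot be omitted. Let $h$ be continuously differentiable and nondecreasing, with zero set $[1,3]$ and with $h(x_2)\to\infty$ as $x_2\to\infty$. Put

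$$f(x)=\big(x_1(x_2-2)^2-1,\ h(x_2)\big).$$

This is a $P_0$-function: use the index $2$ if $x_2\ne x_2'$, and the index $1$ otherwise. NCP$(0,b)$ is solvable for every $b$. Indeed, its second equation has a solution $x_2\neq2$, and then $x_1=\max\{0,1+b_1\}/(x_2-2)^2$ solves the first. Nevertheless, the solution set of the strictly feasible problem (1) is the unbounded set

$$\{((x_2-2)^{-2},\,x_2):\ 1\le x_2\le3,\ x_2\ne2\}.$$

## 4. GLOBAL CONVERGENCE

We replace Assumption 1 by the following.

**Assumption 2.** (i) *$f$ is a continuously differentiable $P_0$-function and a $Q_0$-function.*

(ii) *The starting point is admissible, and either $\bar v\le-5\bar u$ or $f$ is concave.*

The inequality in (ii) can be arranged for every $f$. Take any $\bar u>0$, $\bar x\le-\frac52\bar u$ and $\bar y>f(\bar x)$. Then $\bar r>0$, and $\bar v\le2\bar x\le-5\bar u$ by Lemma 1(iii).

We call (1) *asymptotically feasible* if for each $\sigma>0$ some $x$ satisfies $x>-\sigma e$ and $f(x)>-\sigma e$. Equivalently, $(0,-\sigma e,0)\in\mathcal W$ for all $\sigma>0$.

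The next proposition confines the iterates to $\mathcal W$. In the concave case it builds on an observation used by Burke and Xu [4]: after a Newton step, $\Phi$ lies below its linearization.

**Proposition 2.** *Suppose that Assumption 2 holds.*

(i) *If $f$ is concave, there are numbers $\theta_k\in(0,1]$ such that*

$$u^k=\theta_k\bar u,\qquad v^k\le\theta_k\bar v,\qquad r^k\ge\theta_k\bar r. \tag{15}$$

(ii) *If (1) is asymptotically feasible, there is a compact set $D\subset\Omega$ that contains every $F(z^k)$ and satisfies $D\setminus\{0\}\subset\mathcal W$.*

*Proof.* (i) Let $\theta_1=1$ and $\theta_{k+1}=(1-\alpha_k)\theta_k+\alpha_k\beta_k\psi_k$. These numbers lie in $(0,1]$. By (10), the linearization of $F$ at $z^k$, evaluated at $z^{k+1}$, equals

$$(1-\alpha_k)F(z^k)+\alpha_k\beta_k\psi_k\bar w.$$

The three blocks of $F$ are linear, concave and convex, respectively. So they are equal to, at most, and at least the corresponding blocks of this vector. Now (15) follows by induction.

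(ii) First let $\bar v\le-5\bar u$, and take $D=\Omega$. If $w=(u,v,r)\in\Omega\setminus\{0\}$, then $r\ge0$, and (9) gives

$$v_i+2u_i\le\ell(w)(\bar v_i+2\bar u_i+3\tau)\le3\ell(w)(\tau-\bar u_i)<0.$$

Choose $\sigma>0$ with $v+2u<-2\sigma e$, and $p$ with $\min\{p,f(p)\}>-\sigma e$. By Lemma 1,

$$\Theta(u,p,r)\ge2\min\{p,f(p)\}-2u>v.$$

So $w\in\mathcal W$.

Now let $f$ be concave. Let $D$ consist of the points $(u,v,r)\in\Omega$ such that $u=\theta\bar u$, $v\le\theta\bar v$ and $r\ge\theta\bar r$ for some $\theta\in[0,1]$. This set is compact, and it contains every $F(z^k)$ by (i). At its nonzero points $\theta>0$. By Lemma 2(i), it remains to show that $\theta\bar w\in\mathcal W$ for $0<\theta\le1$.

We have $\bar w\in\mathcal R\subset\mathcal W$, so $\bar w+(0,\sigma e,0)\in\mathcal W$ for some $\sigma>0$. For $0<\theta<1$,

$$\theta\bar w=\theta\,[\bar w+(0,\sigma e,0)]+(1-\theta)\Big(0,\,-\frac{\theta\sigma}{1-\theta}\,e,\,0\Big).$$

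This is a convex combination of two points of the convex set $\mathcal W$. □

**Theorem 3.** *Suppose that Assumption 2 holds, and let $\{z^k\}$ be generated by Algorithm 1, with any permitted values of $\tau,\delta,\gamma$ and $t$.*

(i) *$F(z^k)\to0$ if and only if (1) is asymptotically feasible.*

(ii) *Suppose that (1) is strictly feasible, or that $f$ is affine and (1) is feasible. Then $\{z^k\}$ is bounded, $u^k\to0$, and every accumulation point of $\{(x^k,y^k)\}$ solves (1).*

*Proof.* (i) By (4) and (5),

$$x^k\ge v^k/2,\qquad f(x^k)\ge v^k/2-r^k. \tag{16}$$

So $F(z^k)\to0$ implies asymptotic feasibility. Conversely, let $D$ be as in Proposition 2, and suppose that the decreasing sequence $\{\psi_k\}$ has a limit $\tilde\psi>0$. Then every $F(z^k)$ lies in $\{w\in D:\ell(w)\ge\tilde\psi\}$, which is a compact subset of $\mathcal W$. By Theorem 1, $\{z^k\}$ is bounded. Proposition 1 then gives $\psi_k\to0$, a contradiction. Hence $\psi_k\to0$, and $F(z^k)\to0$ by (9).

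(ii) By Proposition 1, only boundedness has to be proved. If (1) is strictly feasible, then $0\in\mathcal W$. So $D\subset\mathcal W$, and Theorem 1(c) applies.

Let $f(x)=Mx+q$, and let $x^0$ be feasible, so that $\Theta(0,x^0,0)\ge0$. Since $\bar w\in\mathcal W$, there is an $\tilde x$ with $\Theta(\bar u,\tilde x,\bar r)>\bar v$. Put $p^k=\theta_k\tilde x+(1-\theta_k)x^0$. By (15) and the concavity of $\Theta$,

$$\Theta(u^k,p^k,r^k)\ge\Theta(\theta_k\bar u,p^k,\theta_k\bar r)>\theta_k\bar v\ge v^k.$$

Hence (7) shows that $s^k:=x^k-p^k$ satisfies $\min\{s^k,Ms^k\}<0$. These minima are bounded below, by (16) and the boundedness of $\{p^k\}$. By Corollary 2, $\{s^k\}$ is bounded. Therefore $\{z^k\}$ is bounded. □

**Remark 1.** (i) Every translate of a $P_0\cap Q_0$ function is again such a function. So, for a continuously differentiable $P_0$-function, the $Q_0$ property is necessary and sufficient for Algorithm 1, started with $\bar v\le-5\bar u$, to solve all strictly feasible translates in the sense of Theorem 3(ii).

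(ii) The rate results in [15, Theorems 2 and 3] use properness and strict feasibility only through the conclusions of Theorem 3(ii). With their other hypotheses unchanged, they remain valid in the setting of Theorem 3(ii).

**Example 2.** Part (ii) of Assumption 2 cannot be reduced to admissibility. Let $f(x)=(1-g(x_2),1)$, where $g$ is continuously differentiable and nondecreasing, $g(0)=0$, and $g=3$ on $[1,\infty)$. This is a $P_0$-function. If $p$ is strictly feasible for NCP$(a,b)$, then $f(a)\ge f(p)>b$, so $a$ is a solution. Thus $f$ is a $Q_0$-function. Problem (1) is strictly feasible.

Let $\beta_*=\min\{\gamma,1/4\}$ and $\lambda\ge1+8/\beta_*$. Take

$$\bar u=(1,\lambda),\qquad \bar v=(-2,-2),\qquad \bar r=(2,1).$$

For these data $f(x)>b$ for all $x$, and (5) can be solved first for $x_2$ and then for $x_1$. So they come from an admissible starting point. Note that $\tau<1$.

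If an iterate has $\psi\le1/4$, then (9) gives $a_2\ge-3/8$, $b_1\ge-9/8$ and $b_2\ge-7/8$. The inequality $f_1(x)\ge b_1$ forces $x_2<1$. Hence $u_2^2=(x_2-a_2)(1-b_2)<4$.

On the other hand, if $\psi_k>1/4$, then $\beta_k\ge\beta_*$, and (9) and (12) give $u_2^{k+1}\ge\beta_*(\lambda-1)/4\ge2$. Therefore $\psi_{k+1}>1/4$. Since $\psi_1=1$, we have $\psi_k>1/4$ for all $k$.

## 5. THE ORIGINAL PARAMETRIZATION

In this section $f(x)=Mx+q$, where $M$ is a $P_0$-matrix. Changing $q$ only translates $r$, so Assumption 1 is a property of $M$.

A matrix belongs to Eaves' class $L$ [7] if it is semimonotone, as every $P_0$-matrix is, and satisfies the following condition. For each $s\ne0$ with $\min\{s,Ms\}=0$, there is a nonzero $h\ge0$ such that

$$M^Th\le0,\qquad \operatorname{supp}h\subset A:=\operatorname{supp}s,\qquad \operatorname{supp}M^Th\subset B:=\operatorname{supp}Ms.$$

All sufficient matrices belong to $L$ [1]. By Motzkin's theorem of the alternative, no such $h$ exists exactly when some $p$ satisfies $(Mp)_A>0$ and $p_B\ge0$. After a small perturbation of $p$, these inequalities become

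$$(Mp)_A>0,\qquad p_B>0. \tag{17}$$

**Theorem 4.** *Let $M$ be a $P_0$-matrix, and fix $\delta,\gamma\in(0,1)$. The following are equivalent.*

(a) *Assumption 1 holds.*

(b) *$M\in L$.*

(c) *For every $q$ for which the LCP is strictly feasible, every admissible starting point and every permitted $\tau$, Algorithm 1 with $t=0$ and with $\hat F$ in place of $F$ generates a bounded sequence.*

*Proof.* (a) ⇒ (b). Take $q=0$, and suppose that $s$ and $p$ satisfy (17). The sets $A$ and $B$ are disjoint. Let $a_B=0$ and $b_A=0$, and let all other entries of $a$ and $b$ equal $-K$. For large $K>0$, the point $p$ is strictly feasible for NCP$(a,b)$. Let $u_i=0$ for $i\in A\cup B$, and $u_i=K$ otherwise. Then every point $\lambda s$ with $\lambda\ge0$ solves (5), which contradicts Assumption 1.

(b) ⇒ (a). Take $q=0$, and suppose that Assumption 1 fails. There is a sequence with $\|z^k\|\to\infty$ and $F(z^k)\to(u,v,r)\in\Re^n_+\times\mathcal V$. We may assume that $(x^k,Mx^k)$ tends to a point at infinity $(\xi,\eta)$. Let

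$$A=\{i:\xi_i=+\infty\}\neq\emptyset,\qquad B=\{i:\eta_i=+\infty\}.$$

By (5), $\eta_A=b_A$ and $\xi_B=a_B$. In particular, $A$ and $B$ are disjoint.

The linear map $x\mapsto(x_{N\setminus A},(Mx)_{N\setminus B})$ is bounded on $\{x^k\}$. So $x^k$ stays within a bounded distance of its kernel. For large $k$, the projection $s$ of $x^k$ onto this kernel is nonnegative with support $A$, and $Ms$ is nonnegative with support $B$. Choose $x^0$ with $x^0>a$ and $Mx^0>b$. Then $p=x^0-x^k$ satisfies (17) for large $k$, so $M\notin L$.

(a) ⇒ (c). Strict feasibility gives $\Re^n_-\times\Re^n_+\subset\mathcal V$. Since $\hat F(z^k)\in\Omega$, the points $F(\sqrt{u^k},x^k,y^k)$ lie in a compact subset of $\Re^n_+\times\mathcal V$. Now apply Assumption 1.

(c) ⇒ (a). By Proposition 1, (c) implies that $M\in Q_0$, and that $\psi_k\to0$ in each of the runs considered. By Corollary 1, it suffices to prove that $\mathcal W=\Re^n_+\times\mathcal V$.

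For $0<\varepsilon<1$, the LCP with $q=\varepsilon e$ is strictly feasible. Run the algorithm on it with $\tau=1/2$ and

$$\bar z=\big((2+\varepsilon)e,\ 0,\ (1+\varepsilon)e\big),\qquad \bar w=\hat F(\bar z)=\big((2+\varepsilon)e,\ -2e,\ e\big).$$

Let $k$ be the last index with $\psi_k>\varepsilon$. By (9) and (12), $u^{k+1}\ge\gamma\varepsilon e$. Since $\psi_{k+1}\le\varepsilon$, we also have $v^{k+1}=O(\varepsilon)$ and $r^{k+1}=O(\varepsilon)$. Put $X=x^{k+1}-v^{k+1}/2$ and $Y=y^{k+1}-v^{k+1}/2$. By Lemma 1(i), these vectors are positive, and

$$X_iY_i=u_i^{k+1}\ge\gamma\varepsilon,\qquad Y-MX=\varepsilon e+r^{k+1}+\tfrac12(M-I)v^{k+1}=O(\varepsilon). \tag{18}$$

The implied constants depend only on $M$.

Now consider $f(x)=Mx$ and any $(u,v,r)\in\Re^n_+\times\mathcal V$. Choose $p$ with $p>a$ and $Mp>b$, and $K>0$ with $\gamma K^2\ge\max_iu_i^2$. Put $\lambda=K/\sqrt\varepsilon$ and $x=p+\lambda X$. For small $\varepsilon$, (18) gives

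$$x-a>\lambda X,\qquad Mx-b=\lambda Y+(Mp-b)+O(\sqrt\varepsilon)>\lambda Y.$$

Consequently $(x_i-a_i)((Mx)_i-b_i)>\gamma K^2\ge u_i^2$ for all $i$. So $x$ solves (6), and $(u,v,r)\in\mathcal W$. □

**Remark 2.** The class in Theorem 4 is strictly smaller than $P_0\cap Q_0$. The matrix

$$M=\begin{pmatrix}0&-1\\0&0\end{pmatrix}$$

belongs to $P_0\cap Q_0$, by the argument of Example 2. It is not in $L$, since $s=(1,0)$ and $p=(0,-1)$ satisfy (17). For $q=\varepsilon e$ with $\varepsilon>0$, the LCP has the unique solution $x=0$, which is strictly complementary. The last part of the proof shows that, for all small $\varepsilon$, the iteration based on $\hat F$ and started as described there has $\psi_k\not\to0$. By Theorem 3, the iteration based on $F$ converges to this solution from every admissible starting point.

The difference between the two maps is geometric. For $\hat F$, the segment from $\bar w$ to $0$ corresponds to the parabola $(\sqrt\theta\,\bar u,\theta\bar v,\theta\bar r)$ in the range of $F$. Convexity of $\mathcal R$ keeps a segment inside $\mathcal R$, but not this parabola. Two questions are left open: how to describe $\mathcal R$ for $P_0$-functions that are not $Q_0$-functions, and whether the whole sequence in Theorem 3(ii) converges when the solution is not unique.

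## REFERENCES

1. I. Adler, R.W. Cottle, and S. Verma, "Sufficient matrices belong to L", *Mathematical Programming, 106* (2006), 391–401.
2. M. Aganagić and R.W. Cottle, "A note on Q-matrices", *Mathematical Programming, 16* (1979), 374–377.
3. M. Aganagić and R.W. Cottle, "A constructive characterization of $Q_0$-matrices with nonnegative principal minors", *Mathematical Programming, 37* (1987), 223–231.
4. J. Burke and S. Xu, "A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem", *Mathematical Programming, 87* (2000), 113–130.
5. X. Chi, M.S. Gowda, and J. Tao, "The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra", *Journal of Global Optimization, 73* (2019), 153–169.
6. R.W. Cottle, J.-S. Pang, and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
7. B.C. Eaves, "The linear complementarity problem", *Management Science, 17* (1971), 612–634.
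8. F. Facchinei, "Structural and stability properties of $P_0$ nonlinear complementarity problems", *Mathematics of Operations Research, 23* (1998), 735–745.
9. F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems", *SIAM Journal on Control and Optimization, 37* (1999), 1150–1161.
10. M.S. Gowda and M.A. Tawhid, "Existence and limiting behavior of trajectories associated with $P_0$-equations", *Computational Optimization and Applications, 12* (1999), 229–251.
11. K. Hotta and A. Yoshise, "Global convergence of a class of non-interior point algorithms using Chen-Harker-Kanzow-Smale functions for nonlinear complementarity problems", *Mathematical Programming, 86* (1999), 105–133.
12. M. Kojima, N. Megiddo, and T. Noma, "Homotopy continuation methods for nonlinear complementarity problems", *Mathematics of Operations Research, 16* (1991), 754–774.
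13. R.D.C. Monteiro and J.-S. Pang, "Properties of an interior-point mapping for mixed complementarity problems", *Mathematics of Operations Research, 21* (1996), 629–654.
14. F.A. Potra, "Sufficient weighted complementarity problems", *Computational Optimization and Applications, 64* (2016), 467–488.
15. L. Qi and D. Sun, "Improving the convergence of non-interior point algorithms for nonlinear complementarity problems", *Mathematics of Computation, 69* (2000), 283–304.
16. D. Sun, "A regularization Newton method for solving nonlinear complementarity problems", *Applied Mathematics and Optimization, 40* (1999), 315–339.
17. A. Tamir, "Minimality and complementarity properties associated with Z-functions and M-functions", *Mathematical Programming, 7* (1974), 17–31.
18. Y.B. Zhao and D. Li, "Strict feasibility conditions in nonlinear complementarity problems", *Journal of Optimization Theory and Applications, 107* (2000), 641–664.
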